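# Limits to Efficiency Gains from Additional Measurements of a Continuous Latent Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

When do additional measurements of a latent outcome make a randomized experiment more precise? Fu and Green (2026) use bridge functions to align noisy indicators with a benchmark measurement, and they characterize when doing so lowers the efficiency bound for the average treatment effect. We show that for a continuous latent outcome their condition generically fails, and that no other method can do better. Fix the pooled latent distribution and any conditionally independent measurement system with densities, bridges, complete auxiliary measurements, and nondegenerate errors of bounded variance. For all but a Baire-meager set of treatment effects on the latent distribution, the benchmark difference in means is semiparametrically efficient. With normal errors, a gain requires the probability of treatment given the latent outcome to be a meromorphic function. We then determine what remains at second order in a class of experiments with normal errors, a bounded latent outcome, norm-bounded bridges, and treatment odds of Stieltjes type. There the minimax risk, relative to the benchmark variance, is $1-n^{-1/3+o(1)}$. Taking the auxiliary measurements on all $n$ subjects is thus worth $n^{2/3+o(1)}$ additional subjects.

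## 1 Introduction

Experimenters who study attitudes, skills, or health usually measure the outcome several times, expecting that more measurements will yield a more precise effect estimate. Fu and Green (2026) give this expectation a nonparametric foundation. One measurement, the benchmark, fixes the scale of the latent outcome, and bridge functions carry the others onto that scale. They derive the efficiency bound, give a necessary and sufficient condition for it to lie below the variance of the benchmark difference in means, and construct an estimator.

Two questions remain. The first is how often the condition holds, since it concerns the null space of an unknown operator. The second is whether a better estimator could succeed when it fails. The bound uses only the bridge restrictions, whereas conditional independence of the measurements implies much more.

We answer both for continuous latent outcomes. Take any conditionally independent measurement system that satisfies the bridge and completeness conditions of Fu and Green, has densities, and has nondegenerate errors of bounded variance. Theorems 1 and 2 show that, for a generic effect of treatment on the latent distribution, the benchmark difference in means is efficient in the full latent model. This is so for any number of auxiliary measurements, however small their errors. The laws without a gain include familiar ones, such as a constant nonzero effect on a bounded continuous outcome measured with normal errors.

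A first-order bound does not say how quickly the advantage disappears. Theorem 3 gives the exact exponent in a class with normal errors, a bounded latent outcome, norm-bounded bridges, and treatment odds of Stieltjes type, such as a fractional power. No estimator reduces the benchmark risk uniformly by a fraction larger than $n^{-1/3+o(1)}$. A simple instrumental-variables correction approaches this exponent, and estimators that ignore the auxiliary measurements cannot.

**Related Literature.** The closest work is Fu and Green (2026), who point out that strong association among measurements need not imply a gain. We show that the absence of a gain is the generic case, that it persists in the smaller latent model, and what replaces the gain at second order.

Athey et al. (2026) show that an error-free surrogate improves precision even when the primary outcome is observed. Liu et al. (2026, Corollary 3.1) state this gain explicitly. In our notation it is $E[e(1-e)\mathrm{Var}(Y_1\mid\eta)]/\{\pi(1-\pi)\}^2$. Our results show that measurement noise generically removes all of it. Kallus and Mao (2025) find no gain with fully observed outcomes when surrogacy is not imposed, whereas here the latent outcome is known to carry the whole effect. Guo et al. (2026) and Egami and Shin (2026) construct estimators for latent variables with finite support.

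Chen and Santos (2018) and Chen and Xie (2025) connect efficiency gains to local overidentification. Graham and Rotnitzky (2026) study failures of continuity and differentiability for functionals of ill-posed problems. Our target is always a difference in means, and what is fragile is the gain. Sudijono et al. (2026) obtain a second-order minimax expansion for experiments with a single bounded outcome, by a different mechanism.

Several tools are borrowed. Our submodels adapt the residual adjustment of Severini and Tripathi (2012). Theorem 2 is an analogue, for multiplication operators, of von Neumann's theorem on disjoint operator ranges (Fillmore and Williams, 1971); Andrews (2017) studies the genericity of completeness. Theorem 3 uses Hermite moment matching (Cai and Low, 2011), the zero-counting arguments of simultaneous rational approximation (Nikishin and Sorokin, 1991), and polynomial instrumental variables (Hausman et al., 1991). We measure the result by the deficiency of Hodges and Lehmann (1970).

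## 2 Framework

Treatment $Z\in\{0,1\}$ is randomized with known probability $\pi\in(0,1)$, and $\eta=\eta(Z)$ is the realized latent outcome. We observe $n$ independent copies of $O=(Z,Y_1,\dots,Y_J)$, with $J\ge3$ fixed. The benchmark is $Y_1$, and $S=(Y_2,\dots,Y_J)$ collects the auxiliary measurements.

**Assumption 1 (Latent model).** Given $\eta$, the variables $Z,Y_1,\dots,Y_J$ are mutually independent. There are functions $\phi_j$, with $\phi_1(y)=y$, such that $\phi_j(Y_j)$ is square-integrable and $E[\phi_j(Y_j)\mid\eta]=\eta$ for every $j$.

Let $\mathcal L$ be the set of all such laws. Put $a(Z)=Z/\pi-(1-Z)/(1-\pi)$ and $\mu(z)=E[Y_1\mid Z=z]$. The target is $\tau=E[\eta(1)-\eta(0)]=E[a(Z)Y_1]$. The benchmark difference in means $\hat\tau_{\rm b}$ has influence function and asymptotic variance
$$
\psi_{\rm b}=a(Z)\{Y_1-\mu(Z)\},\qquad V_{\rm b}=E[\psi_{\rm b}^2].
$$

For $j\ge2$, let $W_j$ consist of $Z$ and any measurements other than $Y_1$ and $Y_j$. Put $u_j=Y_1-\phi_j(Y_j)$ and $\mathcal N_j=\{v\in L^2(P_{W_j}):E[v(W_j)\mid Y_j]=0\}$. Under local regularity conditions, Fu and Green (2026, Theorem 1) show that the efficiency bound under the restrictions $E[u_j\mid W_j]=0$ is
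$$
V_{\rm eff}=\inf_{v_j\in\mathcal N_j}E\Big[\Big\{\psi_{\rm b}+\sum_{j\ge2}u_jv_j(W_j)\Big\}^2\Big].\tag{1}
$$
We take (1) as the definition of $V_{\rm eff}$ and do not need those conditions. Every law in $\mathcal L$ satisfies the restrictions, so a lower bound for $\mathcal L$ also applies to their larger model.

**Assumption 2 (Informative but noisy measurements).**

1. *Completeness.* For $j\ge2$ and square-integrable $g$, $E[g(\eta)\mid Y_j]=0$ implies $g(\eta)=0$.
2. *Errors.* For every $j$, $E[\,|\phi_j(Y_j)-\eta|\mid\eta]$ is bounded away from zero and $E[\{\phi_j(Y_j)-\eta\}^2\mid\eta]$ is bounded.

**Assumption 3 (Continuous latent outcome).** The pooled law $F$ of $\eta$ has no atoms. Each $Y_j$ has a conditional density given $\eta$ with respect to a $\sigma$-finite measure.

Part 1 of Assumption 2 is the completeness condition of Fu and Green. The conditions on the measurements hold, for example, for centered, finite-variance additive errors that have a density and a nonvanishing characteristic function. They also hold for Poisson counts with means in a compact subset of $(0,\infty)$.

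We describe the effect of treatment by the *latent propensity*
$$
e(x)=P(Z=1\mid\eta=x).
$$
The two potential outcomes have laws $e\,dF/\pi$ and $(1-e)\,dF/(1-\pi)$. Thus $e$ is constant exactly when treatment leaves the latent distribution unchanged. We write $(Kv)(x)=E[v(S)\mid\eta=x]$, an operator that does not depend on $e$.

## 3 Illustration: A Constant Effect with Normal Errors

The simplest experiment already shows the difficulty.

**Proposition 1 (Constant effects).** *Let $\eta(1)=\eta(0)+\tau$ with $\tau\ne0$, and let $Y_j=\eta+\sigma_j\epsilon_j$ with $\sigma_j>0$ and independent standard normal errors.*

1. *If $\eta(0)$ has no atoms, has finite variance, and is bounded above or below, then $V_{\rm eff}=V_{\rm b}$.*
2. *If $\eta(0)$ has a Student $t$ distribution with $\nu>2$ degrees of freedom and $W_2$ includes $Y_3$, then $V_{\rm eff}<V_{\rm b}$ if and only if $\nu$ is an odd integer.*

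*In each case with $V_{\rm eff}=V_{\rm b}$, the estimator $\hat\tau_{\rm b}$ is efficient in $\mathcal L$.*

Here the bridges are linear, and the auxiliary measurements may be almost perfect. Yet they lower the bound for a $t_5$ outcome and leave it unchanged for a $t_4$ or $t_6$ outcome. The next section explains why.

## 4 Generic Absence of Efficiency Gains

### 4.1 Efficiency bound

A correction to the benchmark must be insensitive to the unknown joint law of $(Y_1,\eta)$. To reduce variance, it must nevertheless covary with $\psi_{\rm b}$. The following property makes these demands incompatible.

**Definition 1 (Separation).** A law is *separated* if, for every square-integrable $g(O)$,
$$
E[g\mid Y_1,\eta]=0\quad\text{implies}\quad E[g\mid Z,Y_1,\eta]=0.
$$

Let $\mathcal L_n(H)$ be the set of laws in $\mathcal L$ whose observed-data density with respect to $P$ is uniformly within $H/\sqrt n$ of one.

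**Theorem 1 (The benchmark is efficient).** *Suppose $P$ satisfies Assumptions 1 and 2 and is separated. Then $\psi_{\rm b}$ is the efficient influence function in $\mathcal L$, and*
$$
\lim_{H\to\infty}\liminf_{n\to\infty}\ \inf_{\hat\tau}\sup_{P'\in\mathcal L_n(H)}nE_{P'}\{\hat\tau-\tau(P')\}^2\ \ge\ V_{\rm b}.\tag{2}
$$
*Moreover, $V_{\rm eff}=V_{\rm b}$ for every choice of the $W_j$.*

The infimum is over all estimators, including those that exploit conditional independence or higher moments. Every submodel used in the proof has differentiable bridges.

### 4.2 Separation is generic

Separation can fail only if
$$
e\,Kv_1+(1-e)\,Kv_0=0,\qquad Kv_1\ne Kv_0,\tag{3}
$$
on a set of positive probability, for some functions $v_0$ and $v_1$. On that set, $e$ must be a ratio of two functions smoothed by measurement error. Few functions are.

**Theorem 2 (Genericity).** *Fix $\pi$, $F$, and conditional laws of the measurements that satisfy Assumptions 1–3. Let $\mathcal E$ be the set of Borel functions $e:\mathbb R\to[0,1]$ with $\int e\,dF=\pi$, under the supremum norm. The set of $e$ for which the resulting law is not separated is meager in $\mathcal E$. The same is true within the continuous members of $\mathcal E$.*

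Both spaces are complete, so the conclusions of Theorem 1 hold on a dense $G_\delta$ set. In particular, any gain can be removed by an arbitrarily small change in the treatment effect, with the measurement system left untouched.

### 4.3 Normal measurement errors

With normal errors, the exceptional set is confined to an explicit class.

**Proposition 2 (A gain requires a meromorphic propensity).** *Suppose Assumption 1 holds, $F$ has no atoms, and $Y_1$ has a strictly positive conditional density. For $j\ge2$, let $Y_j=G_j(\eta+\sigma_j\epsilon_j)$, with $G_j$ strictly monotone, $\sigma_j>0$, and $\epsilon_j$ standard normal and independent of $\eta$. Then the law is separated unless $e$ agrees $F$-almost everywhere with a function that is meromorphic on all of $\mathbb C$.*

The finite-sample experiment with continuous measurements in Fu and Green has this form. Its latent outcome is normal with a common variance in the two arms, so $e$ is logistic and therefore exceptional. After any nonzero, smooth, compactly supported perturbation of $e$ within $\mathcal E$, the law is separated.

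## 5 Second-Order Efficiency and Estimation

### 5.1 Setup

We now ask how much the auxiliary measurements are worth when their first-order value is zero. Let $\xi\in[-1,1]$ be a latent type, and fix its propensity $e=\omega/(1+\omega)$.

**Assumption 4 (Stieltjes odds).** The treatment odds are
$$
\omega(x)=c_0+\int_{[2,\infty)}\frac{d\Gamma(s)}{s-x}.
$$
Here $c_0\ge0$, and $\Gamma$ is a positive measure with $\int s^{-1}d\Gamma<\infty$ that dominates a positive multiple of Lebesgue measure on some interval.

Examples are the positive multiples of $(2-x)^{-\theta}$ with $0<\theta<1$ and of $\log\{(3-x)/(2-x)\}$. These designs have strict overlap and an increasing, real-analytic likelihood ratio.

Put $\pi=\frac12\int_{-1}^1e$, which can be given any value by rescaling $\omega$. Fix $\sigma_1,\dots,\sigma_J>0$, $\bar f>2$, and $M$ with $M^2>1+\max_j\sigma_j^2$. The class $\mathcal P$ consists of the laws with
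$$
P(Z=1\mid\xi)=e(\xi),\qquad Y_1=r(\xi)+\sigma_1\epsilon_1,\qquad Y_j=\xi+\sigma_j\epsilon_j\quad(j\ge2),
$$
where the errors are standard normal and independent of each other and of $(Z,\xi)$. The two unknown functions satisfy the following conditions.

- The density $f$ of $\xi$ obeys $1/\bar f\le f\le\bar f$ on $[-1,1]$ and $\int ef=\pi$.
- The calibration $r$ is strictly increasing. For each $j\ge2$, some $\phi_j$ has $E[\phi_j(Y_j)\mid\xi]=r(\xi)$ and $\|\phi_j(Y_j)\|_2\le M$.

With $\eta=r(\xi)$, we have $\mathcal P\subset\mathcal L$.

### 5.2 Minimax risk

Define
$$
R_n=\inf_{\hat\tau}\sup_{P\in\mathcal P}\frac{nE_P\{\hat\tau-\tau(P)\}^2}{V_{\rm b}(P)}.
$$
Let $R_n^{\rm b}$ be the same quantity when the estimator may use only the data on $(Z,Y_1)$.

**Theorem 3 (Exact second-order exponent).** *Under Assumption 4,*
$$
R_n=1-n^{-1/3+o(1)},\qquad |R_n^{\rm b}-1|\le n^{-1/2+o(1)}.
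$$

An experiment without the auxiliary measurements therefore needs $n^{2/3+o(1)}$ more subjects to reach the same minimax risk. The exponent does not depend on $J$ or on the $\sigma_j$, although the $o(1)$ term does.

The exponent comes from a tradeoff. A change of calibration can imitate a treatment effect up to $k$ moments in each arm, which leaves information of order $1/k!$. With two arms, this takes a polynomial of degree about $2k$, whose bridge has squared norm of order $(k!)^2$. Up to factors $C^k$, the attainable gain is $1/k!+(k!)^2/n$ at the best $k$.

### 5.3 Estimator

Fix $\delta\in(0,1/20)$, and let $k$ be the largest integer with $k!\le n^{1/3-\delta}$. Regress $Y_1$ on $a(Z)$ and a polynomial of degree $2k-2$ in $Y_2$. As instruments, use the polynomials of degree $k-1$ in $Y_3$, separately in each arm. This regression is just identified.

Let $\hat d$ be the coefficient on $a(Z)$, truncated to $[-1,1]$ and set to zero if it is undefined. It estimates the direct effect of treatment on the benchmark, which the model says is zero. Put
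$$
\hat\tau=\hat\tau_{\rm b}-n^{-1/3-3\delta}\,\hat d.\tag{4}
$$
Appendix B.4 shows that, for large $n$ and every $P\in\mathcal P$,
$$
nE_P\{\hat\tau-\tau(P)\}^2\le V_{\rm b}(P)-\sigma_1^2n^{-1/3-3\delta}.\tag{5}
$$
The lower bound treats $e$ and the $\sigma_j$ as known. The estimator uses neither, and it needs only two auxiliary measurements.

## 6 Conclusion

For a continuous latent outcome under Assumptions 1–3, a first-order gain from additional measurements requires an exceptional alignment between the treatment effect and the measurement errors. Generically, the bound of Fu and Green equals the benchmark variance, and no estimator improves on it. In the class of Section 5, the remaining gain has the exact exponent $-1/3$.

These results have limits. The null $e\equiv\pi$ is exceptional, so our bounds do not exclude gains in power against effects near zero. The factor $n^{o(1)}$ may matter at moderate sample sizes. We do not cover covariates, latent outcomes with finite support, or auxiliary items with finitely many values, which cannot be complete for a continuous outcome. We also do not claim the exponent $-1/3$ outside the class $\mathcal P$.

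# Supplementary Information

We use the van Trees inequality (Gill and Levit, 1995). Consider a smooth family indexed by $|t|\le t_0$, with Fisher information $I(t)$ and target $\tau(t)$. Let $\langle\cdot\rangle$ denote the average under the prior density proportional to $(1-t^2/t_0^2)^2$. Then every estimator satisfies
$$
\big\langle nE_t\{\hat\tau-\tau(t)\}^2\big\rangle\ge\frac{\langle\tau'\rangle^2}{\langle I\rangle+10/(nt_0^2)}.\tag{6}
$$

## A Proofs of the First-Order Results

### A.1 Proof of Theorem 1

*Step 1: duality.* Let $\mathcal S=\{s\in L^2(P_{Y_1,\eta}):E[s\mid Z]=0\}$, and let $\mathcal T_0$ be the closure of $\{E[s\mid O]:s\in\mathcal S\}$. We show that $\psi_{\rm b}\in\mathcal T_0$.

Put $g=\psi_{\rm b}-\Pi_{\mathcal T_0}\psi_{\rm b}$. Then $E[g\mid Y_1,\eta]$ is orthogonal to $\mathcal S$. The orthogonal complement of $\mathcal S$ in $L^2(P_{Y_1,\eta})$ is the finite-dimensional space of functions $E[m(Z)\mid Y_1,\eta]$. Hence $E[g-m(Z)\mid Y_1,\eta]=0$ for some $m$. By separation, $g-m(Z)$ is orthogonal to $\psi_{\rm b}$, which is a function of $(Z,Y_1)$. Therefore
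$$
\|g\|_2^2=E[g\psi_{\rm b}]=E[m(Z)\psi_{\rm b}]=0.
$$

*Step 2: submodels.* We approximate each $s\in\mathcal S$ by the score of a path in $\mathcal L$. Write $s=b(\eta)+c(Y_1,\eta)$, with $E[b\mid Z]=0$ and $E[c\mid\eta]=0$. By truncating and restoring these constraints, we may take $b$ and $c$ bounded.

Let $\chi_j$ be the sign of $\phi_j(Y_j)-\eta$, minus its conditional mean given $\eta$. By Assumption 2,
$$
d_j(\eta):=E[\phi_j(Y_j)\chi_j\mid\eta]=E[\,|\phi_j(Y_j)-\eta|\mid\eta]
$$
is bounded away from zero, and $E[Y_1c\mid\eta]$ is bounded. Choose a bounded Lipschitz function $\rho$ close to $E[Y_1c\mid\eta]$ in $L^2(F)$. After adding $(\rho-E[Y_1c\mid\eta])\chi_1/d_1$ to $c$, we may assume that $E[Y_1c\mid\eta]=\rho(\eta)$.

By completeness, the map $h\mapsto E[h(Y_j)\mid\eta]$ has dense range for $j\ge2$. Choose a bounded $h_j$ for which $\Delta_j=\rho-E[h_j(Y_j)\mid\eta]$ is small in $L^2(F)$. For small $|t|$, define a law $P_t$ by its density with respect to $P$:
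$$
\ell_t=(1+tb)(1+tc)\prod_{j\ge2}\left(1+\frac{t\,\Delta_j\chi_j}{d_j+tE[h_j\chi_j\mid\eta]}\right).
$$
This law preserves $\pi$ and the conditional independence in Assumption 1. Direct substitution gives
$$
E_t[Y_1\mid\eta]=E_t[(\phi_j+th_j)(Y_j)\mid\eta]=\eta+t\rho(\eta).
$$
The right side is strictly increasing in $\eta$. Taking it as the new latent outcome shows that $P_t\in\mathcal L$, with bridges $\phi_j+th_j$.

The function $\ell_t$ has two uniformly bounded derivatives in $t$. The observed-data score is
$$
\dot\ell=E\Big[b+c+\sum_{j\ge2}\Delta_j\chi_j/d_j\,\Big|\,O\Big],
$$
and $\tau'(0)=E[\psi_{\rm b}\dot\ell]$. By Step 1, $\dot\ell$ can be made arbitrarily close to $\psi_{\rm b}$. Thus $\psi_{\rm b}$ lies in the tangent space and is the efficient influence function.

*Step 3: the minimax bound.* For a fixed path, $|\ell_t-1|\le C|t|$, and $I$ and $\tau'$ are continuous. Apply (6) with $t_0=H/(C\sqrt n)$, and let $n$ and then $H$ tend to infinity. The left side of (2) is at least $E[\psi_{\rm b}\dot\ell]^2/E[\dot\ell^2]$, which can be made arbitrarily close to $V_{\rm b}$.

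*Step 4: the bridge bound.* Let $v_j\in\mathcal N_j$. Conditional independence and completeness give $E[v_j\mid\eta]=0$. The product $u_jv_j$ is square-integrable by Assumption 2, and
$$
E[u_jv_j\mid Y_1,\eta]=(Y_1-\eta)E[v_j\mid\eta]=0.
$$
Separation gives $E[\psi_{\rm b}u_jv_j]=0$, so (1) equals $V_{\rm b}$. ∎

### A.2 Proof of Theorem 2

For a positive integer $N$, let $\mathcal E_N$ be the set of $e$ for which there are functions $v_0,v_1$ and a set $D$ with $F(D)\ge1/N$ such that, on $D$,
$$
K(v_z^2)\le N\quad(z=0,1),\qquad |Kv_1-Kv_0|\ge1/N,\qquad eKv_1+(1-e)Kv_0=0.
$$

*Step 1: the sets $\mathcal E_N$ cover the exceptions.* Suppose $g$ violates separation, and write $g_{z,y}=g(z,y,\cdot)$. With positive probability, $(Y_1,\eta)$ takes a value $(y,x)$ at which $0<e(x)<1$, both $K(g_{z,y}^2)(x)$ are finite, and (3) holds with $v_z=g_{z,y}$. Since $Y_1$ has a conditional density, Fubini's theorem gives one $y$ for which this happens on a set of $x$ with positive $F$-measure. Hence $e\in\mathcal E_N$ for some $N$.

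*Step 2: compactness.* The pair $(\eta,S)$ has a density $\kappa$ with respect to $F\otimes P_S$. The operator with kernel $\min(\kappa,m)$ is Hilbert–Schmidt. By Cauchy–Schwarz, it differs from $K$, as a map from $L^2(P_S)$ to $L^1(F)$, by at most $\{\iint(\kappa-m)_+\}^{1/2}$. This tends to zero as $m\to\infty$, so $K:L^2(P_S)\to L^1(F)$ is compact.

*Step 3: a finite approximating family.* We claim that for every $N$ and $\varepsilon>0$ there is a finite set $\mathcal H$ of functions with the following property: each $e\in\mathcal E_N$ has an $h\in\mathcal H$ with
$$
F(|e-h|\le\varepsilon)\ge1/(2N).\tag{7}
$$

Fix $\beta>0$. Given $D$, $v_0$ and $v_1$, let $G=\{s:P(\eta\in D\mid S=s)\ge\beta\}$. Then $\|v_z1_G\|_2^2\le N/\beta$. Also $P(\eta\in D,S\notin G)\le\beta$, so Cauchy–Schwarz gives
$$
\int_D|K(v_z1_{G^c})|\,dF\le\sqrt{N\beta}.
$$
By Step 2, the image of the ball of radius $\sqrt{N/\beta}$ has a finite $\sqrt\beta$-net in $L^1(F)$. The net contains $g_0,g_1$ with $\int_D|Kv_z-g_z|\,dF\le2\sqrt{N\beta}$.

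Put $\varepsilon'=\min(\varepsilon,1/2)/(2N)$. If $\beta$ is small enough, depending only on $N$ and $\varepsilon$, Markov's inequality gives $|Kv_z-g_z|\le\varepsilon'$ for both $z$ on a subset of $D$ of measure at least $1/(2N)$. On that subset,
$$
|g_1-g_0|\ge1/(2N),\qquad |eg_1+(1-e)g_0|\le\varepsilon'.
$$
Thus (7) holds with $h=g_0/(g_0-g_1)$, defined as zero where the denominator vanishes. There are finitely many such functions.

*Step 4: each $\mathcal E_N$ is nowhere dense.* Fix $e_0\in\mathcal E$ and $\lambda\in(0,1)$, and put $\pi_*=\min(\pi,1-\pi)$. Let $\zeta$ be the triangle wave with period one and range $[-1,1]$. Writing $F(x)$ for the distribution function, define
$$
e_m(x)=(1-\lambda)e_0(x)+\lambda\{\pi+\pi_*\zeta(mF(x))\}.
$$
Then $e_m\in\mathcal E$ and $\|e_m-e_0\|_\infty\le\lambda$. If $e_0$ is continuous, so is $e_m$.

The variable $F(\eta)$ is uniform and determines $\eta$ almost surely. By Fejér's lemma on periodic oscillations, $\zeta(mF(\eta))$ converges in law, jointly with any fixed function of $\eta$, to an independent uniform variable on $[-1,1]$. Hence, for every $h$,
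$$
\limsup_{m\to\infty}F(|e_m-h|\le2\varepsilon)\le2\varepsilon/(\lambda\pi_*).
$$
Take $\varepsilon=\lambda\pi_*/(8N)$, so that the right side is $1/(4N)$, and take $\mathcal H$ from Step 3. For large $m$, no $e$ within $\varepsilon$ of $e_m$ satisfies (7) for any $h\in\mathcal H$. This ball therefore misses $\mathcal E_N$. Since $e_0$ and $\lambda$ were arbitrary, $\mathcal E_N$ is nowhere dense in both spaces. ∎

### A.3 Proof of Proposition 2

We may take each $G_j$ to be the identity. Suppose separation fails, and choose $y$ and $v_z=g_{z,y}$ as in Step 1 of A.2. Because the benchmark density is positive, Fubini's theorem lets us choose $y$ so that, in addition, $eKv_1+(1-e)Kv_0=0$ holds $F$-almost everywhere.

At some $x_0$, both $K(v_z^2)(x_0)$ are finite. We have
$$
(Kv_z)(x)=E\Big[v_z(S)\exp\Big\{\sum_{j\ge2}\frac{(x-x_0)(Y_j-x_0)-(x-x_0)^2/2}{\sigma_j^2}\Big\}\,\Big|\,\eta=x_0\Big].
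$$
By Cauchy–Schwarz, the right side is an entire function of $x$. The function $Kv_0-Kv_1$ is not identically zero, so its zeros are countable and $F$-null. Thus $e=Kv_0/(Kv_0-Kv_1)$ almost everywhere. ∎

### A.4 Proof of Proposition 1

Assumptions 1 and 2 hold, because convolution with a normal density is injective on finite signed measures.

In case 1, $e$ equals 0 or 1 on a set of positive $F$-measure at one end of the support. This set has an accumulation point. A meromorphic function that agrees with $e$ would therefore be identically 0 or 1, contradicting $\int e\,dF=\pi$. Proposition 2 and Theorem 1 apply.

In case 2, the odds are proportional to $[(\nu+x^2)/\{\nu+(x-\tau)^2\}]^{(\nu+1)/2}$. Their logarithmic derivative has residue $(\nu+1)/2$ at $i\sqrt\nu$. For a meromorphic function this residue must be an integer. Unless $\nu$ is an odd integer, Proposition 2 and Theorem 1 again apply.

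If $\nu$ is odd, the latent density in arm $z$ is $1/p_z$ for a polynomial $p_z$. Put $m(x)=\exp\{-x^2/(4\sigma_3^2)\}$. The Fourier transform of $p_zm$, divided by the characteristic function of $\sigma_3\epsilon_3$, is integrable. Hence there is a bounded $v(Z,Y_3)$ with
$$
E[v\mid Z=z,\eta=x]=a(z)p_z(x)m(x).
$$
Bayes' rule gives $E[v\mid\eta]=0$, so $v\in\mathcal N_2$. Finally,
$$
E[\psi_{\rm b}u_2v]=\sigma_1^2E[a(Z)v]=\sigma_1^2E[a(Z)^2]\int m>0,
$$
so $V_{\rm eff}<V_{\rm b}$. ∎

## B Technical Details for the Second-Order Results

### B.1 Notation and moment matrices

Constants $C$ depend only on the fixed quantities that define $\mathcal P$ and may change between occurrences. Throughout, $k\ge2$. If $k!\le n$, then $C^k=n^{o(1)}$.

We identify a polynomial $p$ with its coefficient vector, whose Euclidean norm is $\|p\|$. For degrees at most $N$, this norm agrees up to factors $C^N$ with the $L^1$, $L^2$ and supremum norms on any fixed interval. Also $\|pq\|\ge C^{-N}\|p\|\|q\|$ (Borwein and Erdélyi, 1995).

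Let $He_m$ be the monic Hermite polynomials, and put $H_m^\sigma(y)=\sigma^mHe_m(y/\sigma)$. For standard normal $\epsilon$ and $q\ge2$, hypercontractivity gives $\|He_m(\epsilon)\|_q\le(q-1)^{m/2}\sqrt{m!}$ (Janson, 1997). The binomial formula for Hermite polynomials then yields
$$
E[H_m^\sigma(x+\sigma\epsilon)]=x^m,\qquad\sup_{|x|\le1}\|H_m^\sigma(x+\sigma\epsilon)\|_q\le C_q^m\sqrt{m!}.\tag{8}
$$

Let $\bar B\in\mathbb R^{2k}$ have entries $1\{Z=z\}\xi^l$, for $z\in\{0,1\}$ and $0\le l<k$. Define the square matrices
$$
A^\circ=E[\bar B\,(1,\xi,\dots,\xi^{2k-1})],\qquad A=E[\bar B\,(a(Z),1,\xi,\dots,\xi^{2k-2})].
$$

**Lemma 1.** *Uniformly over $\mathcal P$, both $A^\circ$ and $A$ have inverses of norm at most $C^k$.*

*Proof.* Identify a vector in $\mathbb R^{2k}$ with a pair $(p,q)$ of polynomials of degree less than $k$, so that $(p,q)^\top\bar B=Zp(\xi)+(1-Z)q(\xi)$. Put $Q=q+p\omega$ and $f_*=(1-e)f$. The weight $f_*$ is bounded above and away from zero, and
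$$
E[(p,q)^\top\bar B\,\rho(\xi)]=\int Q\rho f_*.
$$

Take distinct $x_1,\dots,x_N\in[-1,1]$, and put $\Omega(x)=\prod_i(x-x_i)$. For polynomials $\tilde p,\tilde q$ of degree at most $N-2$, partial fractions give
$$
\sum_{i=1}^N\frac{(\tilde q+\tilde p\,\omega)(x_i)}{\Omega'(x_i)}=\int\frac{\tilde p(s)}{\Omega(s)}\,d\Gamma(s).\tag{9}
$$

*Step 1: zeros and size of $Q$.* Apply (9) with $N=2k$ and $(\tilde p,\tilde q)=(p^2,pq)$. Since $\Omega>0$ on $[2,\infty)$, Assumption 4 gives
$$
\sum_i\frac{p(x_i)Q(x_i)}{\Omega'(x_i)}=\int\frac{p^2}{\Omega}\,d\Gamma\ge C^{-k}\|p\|^2.
$$
If $Q$ has $2k$ distinct zeros in $[-1,1]$, then $p=0$, and hence $q=0$.

Now take $x_i=-1+(i-1+u)/k$ with $0<u<1$. Then $|\Omega'(x_i)|=k^{1-2k}(i-1)!(2k-i)!\ge C^{-k}$. Integrating over $u$ gives $\|p\|\le C^k\int|Q|$. Since $q=Q-p\omega$, it follows that
$$
\int_{-1}^1|q+p\omega|\ge C^{-k}(\|p\|+\|q\|).\tag{10}
$$

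*Step 2: the matrix $A^\circ$.* Let $(p,q)$ be a unit vector. By Step 1, some nonzero polynomial $\rho$ of degree at most $2k-1$ has $Q\rho\ge0$ on $[-1,1]$. Apply (10), with $3k$ in place of $k$, to $(\rho p,\rho q)$:
$$
(p,q)^\top A^\circ\rho=\int|Q\rho|f_*\ge C^{-k}\|\rho\|.
$$
Thus the smallest singular value of $A^\circ$ is at least $C^{-k}$.

*Step 3: the matrix $A$.* Let $A^-$ consist of the $2k-1$ columns common to $A$ and $A^\circ$. By Step 2, $\|A^-\rho\|\ge C^{-k}\|\rho\|$. Choose a unit vector with $(p,q)^\top A^-=0$.

Then $Q$ is orthogonal, with weight $f_*$, to all polynomials of degree at most $2k-2$. It therefore changes sign at $2k-1$ points, and in particular $p\ne0$. Applying (9) at those points to $(gp,gq)$ gives
$$
\int\frac{gp}{\Omega}\,d\Gamma=0\qquad\text{whenever }\deg g\le k-2.
$$
Hence $p$ changes sign $k-1$ times in $(2,\infty)$ and has constant sign on $[-1,1]$.

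The relation $\int Qqf_*=0$ gives $\|q\|\le C^k\|p\|$, so $\|p\|\ge C^{-k}$. Using $\int Qf_*=0$, we obtain
$$
\big|(p,q)^\top E[\bar Ba(Z)]\big|=\frac{|\int epf|}{\pi(1-\pi)}\ge C^{-k}.
$$
For any $\vartheta=(d,\rho)$, it follows that $|d|\le C^k\|A\vartheta\|$. Then $\|\rho\|\le C^k\|A^-\rho\|\le C^k\|A\vartheta\|$. ∎

### B.2 Proof of Theorem 3: lower bound for $R_n$

Start from the law with $f=1/2$ and $r(x)=x$. Unlabeled expectations, $\mu$ and $V_{\rm b}$ refer to this law. By Lemma 1, there are polynomials $b$ and $\rho$, of degree at most $2k-1$ and norm at most $C^k$, such that for $l<k$,
$$
E\big[\xi^l\{b(\xi)-a(Z)(\xi-\mu(Z))\}\mid Z\big]=0,\qquad E\big[\xi^l\{\rho(\xi)-a(Z)\}\mid Z\big]=0.\tag{11}
$$

*The path.* Set
$$
f_t=(1+tb)/2,\qquad r_t(x)=x+t\sigma_1^2\rho(x),\qquad|t|\le t_0=C_1^{-k}/k!.
$$
The case $l=0$ of (11) shows that $f_t$ is a density with $\int ef_t=\pi$. By (8), the function $y+t\sigma_1^2\sum_m\rho_mH_m^{\sigma_j}(y)$ is a bridge, with norm at most
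$$
(1+\sigma_j^2)^{1/2}+t_0C^k\sqrt{(2k)!}.
$$
Since $\sqrt{(2k)!}\le2^kk!$, a large fixed $C_1$ makes this at most $M$. It also keeps $f_t$ within its bounds and $r_t$ increasing. The path therefore lies in $\mathcal P$.

*The score.* The score at zero is $s=E[b(\xi)+(Y_1-\xi)\rho(\xi)\mid O]$. Hence
$$
s-\psi_{\rm b}=E[D_1\mid O]+Y_1E[D_2\mid O],
$$
where $D_2=\rho(\xi)-a(Z)$ and $D_1=b(\xi)-a(Z)\{\xi-\mu(Z)\}-\xi D_2$. Each $D\in\{D_1,D_2\}$ is bounded by $C^k$ and has $E[D\xi^l\mid Z]=0$ for $l\le k-2$.

Let $P_*$ make the $Y_j$ independent $N(0,\sigma_j^2)$. Put $\beta^2=\sum_{j=1}^J\sigma_j^{-2}$ and $T=\beta^{-1}\sum_{j=1}^JY_j/\sigma_j^2$, which is standard normal under $P_*$. Given $\xi=x$, the measurements have $P_*$-density
$$
\Lambda_x=\exp(\beta xT-\beta^2x^2/2)=\sum_{l\ge0}\frac{(\beta x)^l}{l!}He_l(T).
$$
In arm $z$, we have $E[D\mid O]=N_z/\bar\Lambda_z$. Here $\bar\Lambda_z$ is the average of $\Lambda_x$ over the latent law in that arm, and
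$$
N_z=\sum_{l\ge k-1}\frac{\beta^l}{l!}E[D\xi^l\mid Z=z]\,He_l(T).
$$
Hypercontractivity gives $\|N_z\|_{L^4(P_*)}\le C^k/\sqrt{k!}$, and $\bar\Lambda_z\ge\exp(-\beta|T|-\beta^2/2)$. By Cauchy–Schwarz, $E_*[(1+Y_1^2)N_z^2/\bar\Lambda_z]\le C^k/k!$. Therefore
$$
\|s-\psi_{\rm b}\|_2^2\le C^k/k!.\tag{12}
$$

*The information bound.* The target is $\tau(t)=E[a(Z)(1+tb)(\xi+t\sigma_1^2\rho)]$. By (11), $E[\psi_{\rm b}s]=\tau'(0)=V_{\rm b}$. It follows that
$$
I(0)=V_{\rm b}+\|s-\psi_{\rm b}\|_2^2.
$$

The full-data likelihood ratio is
$$
\ell_t=(1+tb)\exp\{t\rho(Y_1-\xi)-t^2\sigma_1^2\rho^2/2\}.
$$
For $|t|\le t_0$, its reciprocal is at most $Ce^{C|Y_1|}$, and its first two derivatives are at most $C^ke^{C|Y_1|}$ in absolute value. These envelopes are observed, so the same bounds hold for $E[\ell_t\mid O]$. Thus $|I(t)-I(0)|\le C^kt_0$. Likewise, $\tau'(t)$ and $V_{\rm b}(P_t)$ are within $C^kt_0$ of $V_{\rm b}$.

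Take $k$ to be the largest integer with $k!\le n^{1/3}$. Then (6) and (12) give
$$
R_n\ge1-C^k\left\{\frac1{k!}+\frac{(k!)^2}{n}\right\}\ge1-n^{-1/3+o(1)}.\qquad∎
$$

### B.3 Proof of Theorem 3: the benchmark-only risk

Set an arm mean to zero if the arm is empty. Conditioning on the assignments gives, uniformly over $\mathcal P$,
$$
\hat\tau_{\rm b}-\tau=\frac1n\sum_i\psi_{\rm b}(O_i)+\varrho_n,\qquad\|\varrho_n\|_2=O(1/n).\tag{13}
$$
Hence $R_n^{\rm b}\le1+O(n^{-1/2})$.

For the lower bound, use the base law of B.2. Keep $r(x)=x$, and let $f_t=(1+tb)/2$. By Lemma 1, choose $b$ with $\|b\|\le C^k$ and
$$
E[\xi^lb(\xi)\mid Z]=a(Z)\,E\big[\xi^l\{\xi-\mu(Z)\}+\sigma_1^2l\xi^{l-1}\mid Z\big],\qquad l<k.
$$
Take $k$ to be the largest integer with $k!\le n$, and put $t_0=n^{-1/4}$. The path lies in $\mathcal P$ for large $n$, and $\tau'(t)=V_{\rm b}$. The score based on $(Z,Y_1)$ is $s=E[b\mid Z,Y_1]$.

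Define $\Lambda_x$, $\beta$ and $T$ from $Y_1$ alone. Then
$$
(Y_1-\mu(z))\Lambda_x=(x-\mu(z))\Lambda_x+\sigma_1^2\partial_x\Lambda_x.
$$
Hence the coefficient of $\beta^lHe_l(T)/l!$ in $(s-\psi_{\rm b})\bar\Lambda_z$ vanishes for $l<k$ and is at most $C^k(1+l)$ in absolute value otherwise. As before, (12) holds and $I(0)\le V_{\rm b}+C^k/k!$.

Both $I(t)=E[s^2/(1+ts)]$ and $V_{\rm b}(P_t)$ are affine in $t$ up to an error $C^kt^2$. The prior in (6) is symmetric, so the linear terms average to zero. The supremum of a ratio is at least the ratio of the prior averages. Therefore
$$
R_n^{\rm b}\ge1-C^k\left\{\frac1{k!}+t_0^2+\frac1{nt_0^2}\right\}\ge1-n^{-1/2+o(1)}.\qquad∎
$$

### B.4 Proof of Theorem 3: upper bound for $R_n$

We prove (5). Put $\alpha=1/3-\delta$, so that $k!=n^{\alpha+o(1)}$. All bounds are uniform over $\mathcal P$.

Write $U\prec x_n$ if, for every $\varepsilon,D>0$, we have $P(\|U\|>n^\varepsilon x_n)\le n^{-D}$ for large $n$. By Markov's inequality, this holds whenever each fixed $L^q$ norm of $U$ is at most $n^{o(1)}x_n$.

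*Step 1: approximating the calibration.* Let $\varphi$ be the $N(0,\sigma_2^2)$ density. The density of $Y_2$ is at least $\varphi(|y|+1)$, and $r(x)=\int\phi_2(y)\varphi(y-x)\,dy$. By Cauchy–Schwarz, $r$ extends to an entire function with $|r(x)|\le Ce^{C|x|^2}$.

Cauchy's estimate on the circle $|x|=\sqrt m$ shows that its Taylor coefficients satisfy $|r_m|\le C^{m+1}/\sqrt{m!}$. The tail $\tilde r(x)=\sum_{m\ge2k-1}r_mx^m$ is therefore at most $C^k/k!=n^{-\alpha+o(1)}$ in absolute value on $[-1,1]$.

*Step 2: the instrumental-variables estimate.* The coefficient on $a(Z)$ does not depend on the polynomial bases. We may therefore use the instruments and regressors
$$
B=\big(1\{Z=z\}H_l^{\sigma_3}(Y_3)\big)_{z,\ l<k},\qquad X=\big(a(Z),H_0^{\sigma_2}(Y_2),\dots,H_{2k-2}^{\sigma_2}(Y_2)\big)^\top.
$$
Put $\theta=(0,r_0,\dots,r_{2k-2})^\top$ and $U=Y_1-X^\top\theta$. By (8) and conditional independence,
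$$
E[BX^\top]=A,\qquad E[BU]=E[\bar B\,\tilde r(\xi)].
$$
Also by (8), every fixed moment norm of $B$, $X$ and $U$ is at most $n^{o(1)}$ times $n^{\alpha/2}$, $n^\alpha$ and $1$, respectively.

Let $\hat A=n^{-1}\sum_iB_iX_i^\top$ and $\hat\theta=\hat A^{-1}n^{-1}\sum_iB_iY_{i1}$. The Marcinkiewicz–Zygmund inequality and Lemma 1 give
$$
\hat A-A\prec n^{3\alpha/2-1/2}=n^{-3\delta/2},\qquad\hat A^{-1}\prec1,\qquad\hat\theta-\theta\prec n^{-\alpha}+n^{(\alpha-1)/2}\le2n^{-\alpha}.\tag{14}
$$
Since $|\hat d|\le1$, it follows that
$$
E[\hat d^{\,2}]\le n^{-2\alpha+o(1)}.\tag{15}
$$

*Step 3: covariance with the benchmark.* Let $\hat A'$, $\hat\theta'$ and $\hat d'$ omit the first observation from all sums, keeping the divisor $n$. They also satisfy (14). Let $(B,X,Y_1,\psi_{\rm b})$ now refer to the first observation. The Sherman–Morrison formula gives
$$
\hat\theta-\hat\theta'=\frac{\hat A'^{-1}B\,(Y_1-X^\top\hat\theta')}{n+X^\top\hat A'^{-1}B}.
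$$
Here $Y_1-X^\top\hat\theta'=U-X^\top(\hat\theta'-\theta)\prec1$ and $X^\top\hat A'^{-1}B\prec n^{3\alpha/2}$.

Let $\mathcal G$ be the event that $\|\hat A'-A\|\le n^{-\delta}$ and $\|\hat\theta'-\theta\|\le n^{-\alpha/2}$. It is independent of the first observation, and its complement has probability smaller than any power of $1/n$. With $\iota$ the first coordinate vector, define
$$
\Delta=1_{\mathcal G}\,\iota^\top\hat A'^{-1}B\,(Y_1-X^\top\hat\theta').
$$
Then $n(\hat d-\hat d')-\Delta\prec n^{2\alpha-1}$. The fourth moment of this difference is bounded by a fixed power of $n$, so the difference tends to zero in $L^2$. Since $E[\psi_{\rm b}\hat d']=0$,
$$
nE[\psi_{\rm b}\hat d]=E[\psi_{\rm b}\Delta]+o(1).
$$

Put $\bar X=E[X\mid Z,\xi]$, whose entries are bounded. For any fixed $\vartheta$, conditional independence gives
$$
E[\psi_{\rm b}B(Y_1-X^\top\vartheta)]=\sigma_1^2A\iota+E\big[a(Z)\{r(\xi)-\mu(Z)\}\,\bar B\,\{\tilde r(\xi)-\bar X^\top(\vartheta-\theta)\}\big].
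$$
On $\mathcal G$, with $\vartheta=\hat\theta'$, the last term has norm at most $n^{-\alpha/2+o(1)}$. On the same event, $\|\hat A'^{-1}\|\le n^{o(1)}$ and $\iota^\top\hat A'^{-1}A\iota=1+o(1)$. Therefore
$$
nE[\psi_{\rm b}\hat d]=\sigma_1^2+o(1).\tag{16}
$$

*Step 4: the risk.* Put $\gamma=n^{-1/3-3\delta}$. By (13), (15), (16) and symmetry across observations, the estimator (4) satisfies
$$
nE(\hat\tau-\tau)^2\le V_{\rm b}+O(n^{-1/2})-2\gamma\{\sigma_1^2+o(1)\}+\gamma^2n^{1-2\alpha+o(1)}.
$$
The last term is $\gamma n^{-\delta+o(1)}$, and $n^{-1/2}=o(\gamma)$ because $\delta<1/20$. This proves (5).

Since $V_{\rm b}$ is bounded over $\mathcal P$ and $\delta$ can be arbitrarily small, $R_n\le1-n^{-1/3+o(1)}$. Together with B.2 and B.3, this proves Theorem 3. ∎
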